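# A SHORT PROOF OF ASYMPTOTIC OPTIMALITY FOR AVERAGING MISSPECIFIED MIXTURE COPULAS

Claude

*Autonomous unpublished manuscript*

Liu, Long, Zhang, and Li (2019) showed that a cross-validated average of misspecified copulas asymptotically attains the smallest squared loss among all averages. We give a short, self-contained proof. The triangle inequality reduces the theorem to a bound on the empirical distribution of the residuals, and this bound follows from monotonicity and the variance of a binomial count. No empirical process theory is used. We keep the original regularity conditions, omit two of their clauses, and state explicitly the requirement on the first-stage residuals that the original proof leaves implicit. This requirement holds automatically when the innovations are observed, and it holds for a root-$T$ consistent first stage under usual smoothness conditions. An example shows that the theorem fails if the residuals are unrestricted.

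## 1. INTRODUCTION

By the theorem of Sklar (1959), a joint distribution with continuous margins is determined by those margins and a unique copula. A single copula family is often too rigid for financial returns, so Hu (2006) and Cai and Wang (2014) fitted mixtures of several families. Liu, Long, Zhang, and Li (2019), hereafter LLZL, proposed averaging the fitted families and their fitted mixture, with weights chosen by $J$-fold cross-validation. Their main theorem states that, under regularity conditions that include misspecification, the resulting squared loss is asymptotically equivalent to that of the best weights. This notion of optimality is the one studied for regression by Hansen (2007) and Hansen and Racine (2012).

The proof in LLZL is the only one known to us. It expands the criterion and the loss into squares and inner products. It then applies a reduction based on approximate minimizers, following Zhang (2010) and Gao, Zhang, Wang, Chong, and Zou (2018). One inner product requires the empirical distribution of the residuals to be accurate to order $T^{-1/2}$. For this, LLZL appeal to the uniform convergence rate of multivariate empirical distributions and to the method of Lemma A.1(3) in Chen and Fan (2006). Later optimality results include Yu, Zhang, and Liang (2024) for general loss functions and Gao, Liu, and Zhang (2024) for copula-based regression. Their criteria compare predictions with observed responses, so the problem of a target estimated from residuals does not arise there.

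This article gives a proof that needs none of these steps. We compare distances instead of squared distances, so no inner products appear. It is then enough for the empirical distribution of the residuals to have root mean square error of order $T^{-1/4}$, which can be shown by counting. The tools are the triangle inequality, the mean value theorem, Markov's inequality, and the binomial variance.

The individual devices are classical. The chain of triangle inequalities is the usual argument for minimum distance estimators; see Yatracos (1985) and Devroye and Lugosi (2001). Truncating errors at the square root of their mean is the standard way to bound the Prokhorov distance by the Wasserstein distance; see Gibbs and Su (2002). Combining a grid with monotonicity comes from the proof of the Glivenko–Cantelli theorem. Our contribution is to show that these devices suffice for the whole theorem, including the effect of estimated residuals.

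Section 2 recalls the candidate models. Section 3 defines the estimator and states the results, and Section 4 concludes. The conditions are listed in Appendix A.1. The complete proof of the main theorem is Appendix A.2.

## 2. MIXTURE COPULA MODELS

Let $C_k(\mathbf u;\boldsymbol\theta_k)$, $k=1,\ldots,K-1$, be parametric copula families on $[0,1]^p$. The $K$th candidate is their mixture,

$$
C_K(\mathbf u;\boldsymbol\theta_K)=\sum_{k=1}^{K-1}\omega_kC_k(\mathbf u;\boldsymbol\vartheta_k),\qquad \omega_k\ge0,\quad\sum_{k=1}^{K-1}\omega_k=1,
$$

where $\boldsymbol\theta_K$ collects all the $\omega_k$ and $\boldsymbol\vartheta_k$. Write $\boldsymbol\theta=(\boldsymbol\theta_1^\top,\ldots,\boldsymbol\theta_K^\top)^\top$. For $\mathbf w$ in the simplex $\mathcal W=\{\mathbf w\in[0,1]^K:\sum_kw_k=1\}$, the averaged copula is

$$
C(\mathbf u;\boldsymbol\theta,\mathbf w)=\sum_{k=1}^Kw_kC_k(\mathbf u;\boldsymbol\theta_k).
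$$

## 3. THEORETICAL MODEL

As in LLZL, the observations follow the dynamic model of Chen and Fan (2006),

$$
Y_{it}=\mu_{it}(\beta_0)+\sqrt{h_{it}(\beta_0)}\,\varepsilon_{it},\qquad i=1,\ldots,p,\quad t=1,\ldots,T,
$$

where $\mu_{it}$ and $h_{it}$ are the conditional mean and variance. The innovation vectors $\varepsilon_t=(\varepsilon_{1t},\ldots,\varepsilon_{pt})^\top$ are i.i.d., with continuous margins $F_1^0,\ldots,F_p^0$ and copula $C_0$. Put $\varepsilon_{it}(\beta)=\{Y_{it}-\mu_{it}(\beta)\}/\sqrt{h_{it}(\beta)}$. A first-stage estimator $\widehat\beta$ gives the residuals $\widehat\varepsilon_{it}=\varepsilon_{it}(\widehat\beta)$. Define the $p$-vectors

$$
U_t=\{F_i^0(\varepsilon_{it})\}_{i=1}^p,\qquad V_t=\{F_i^0(\widehat\varepsilon_{it})\}_{i=1}^p,\qquad\widetilde U_t=\Big\{\frac1{T+1}\sum_{s=1}^TI(\widehat\varepsilon_{is}\le\widehat\varepsilon_{it})\Big\}_{i=1}^p .
$$

Inequalities between vectors are understood in every coordinate, and $\|\cdot\|$ is the Euclidean norm.

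Split $\{1,\ldots,T\}$ into consecutive groups $B_1,\ldots,B_J$ of equal size, with any remainder placed in the last group. The integers $p$, $K$, and $J>1$ are fixed. Each candidate is fitted to the $\widetilde U_t$ by quasi maximum likelihood, which gives $\widehat{\boldsymbol\theta}$ on the full sample and $\widehat{\boldsymbol\theta}^{(-j)}$ when $B_j$ is omitted. Let $\boldsymbol\theta^*$ be the pseudo-true value: $\boldsymbol\theta_k^*$ maximizes the expected log density of the $k$th candidate at $U_t$.

We use five vectors in $\mathbb R^T$. For $t\in B_j$, their entries are

$$
\begin{gathered}
[\widehat{\mathbf C}(\mathbf w)]_t=C(\widetilde U_t;\widehat{\boldsymbol\theta},\mathbf w),\qquad
[\overline{\mathbf C}(\mathbf w)]_t=C(\widetilde U_t;\widehat{\boldsymbol\theta}^{(-j)},\mathbf w),\qquad
[\mathbf C^*(\mathbf w)]_t=C(\widetilde U_t;\boldsymbol\theta^*,\mathbf w),\\
[\mathbf C_0]_t=C_0(U_t),\qquad
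[\widetilde{\mathbf C}]_t=\frac1{|B_j|}\sum_{s\in B_j}I(\widehat\varepsilon_s\le\widehat\varepsilon_t).
\end{gathered}
$$

The cross-validation criterion, the loss, and the loss at the pseudo-true value are

$$
CV_J(\mathbf w)=\|\overline{\mathbf C}(\mathbf w)-\widetilde{\mathbf C}\|^2,\qquad
L_T(\mathbf w)=\|\widehat{\mathbf C}(\mathbf w)-\mathbf C_0\|^2,\qquad
L_T^*(\mathbf w)=\|\mathbf C^*(\mathbf w)-\mathbf C_0\|^2 .
$$

Let $\widehat{\mathbf w}$ minimize $CV_J$ over $\mathcal W$, and let $\xi_T=\inf_{\mathbf w\in\mathcal W}L_T^*(\mathbf w)$.

Conditions C.1–C.4 of LLZL, restated in Appendix A.1, do not mention $\widehat\beta$. The first stage enters their proof through the appeal to Chen and Fan (2006). A self-contained treatment has to say what is required of it. We measure the first-stage error by

$$
d_t=\max_{1\le i\le p}|V_{it}-U_{it}|\in[0,1],\qquad D_T=\sum_{t=1}^Td_t .
$$

**Condition R.** $D_T/\xi_T\to0$ in probability.

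When the innovations are observed, $D_T=0$. The following proposition covers estimated residuals.

**PROPOSITION 1.** *Condition R holds in each of the following cases.*

*(i) Condition C.4 holds, $\widehat\beta-\beta_0=O_p(T^{-1/2})$, and the $F_i^0$ have bounded densities. On a fixed neighborhood of $\beta_0$, $\max_i|\varepsilon_{it}(\beta)-\varepsilon_{it}|\le A_t\|\beta-\beta_0\|$, where $\sup_tEA_t<\infty$.*

*(ii) $\Pr(\xi_T\ge cT)\to1$ for some $c>0$, and $\widehat\beta$ is consistent. On a fixed neighborhood of $\beta_0$, the random functions $\beta\mapsto\varepsilon_t(\beta)$ are continuous and have the same distribution for every $t$.*

The proof is in Appendix A.3. First-stage assumptions of the type in (i) are customary for residual-based copula estimation; compare Omelka, Hudecová, and Neumeyer (2019). Part (ii) shows that no rate and no density are needed when the approximation error is of order $T$.

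**THEOREM 1.** *Suppose that Conditions C.1, C.2, C.3(a), and C.4 of Appendix A.1 hold and that the residuals satisfy Condition R. Then*

$$
\frac{L_T(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}L_T(\mathbf w)}\to1\qquad\text{in probability as }T\to\infty. \tag{1}
$$

This is Theorem 1 of LLZL with the first-stage requirement written out and with the two inner product bounds in C.3(b) omitted. Remark 1 below shows that the argument also covers any first stage for which the residual bound used by LLZL is valid. Some requirement on the first stage is unavoidable.

**PROPOSITION 2.** *There is a model of the above form, with an inconsistent $\widehat\beta$, in which Conditions C.1–C.4 hold and the ratio in (1) converges in probability to a constant greater than one.*

The example is given in Appendix A.4. It plays no part in the proof of Theorem 1.

## 4. CONCLUSION

The cross-validation criterion and the loss are squared distances between nearby pairs of vectors. Under the conditions of Theorem 1, the discrepancies between those vectors are negligible relative to $\xi_T^{1/2}$, and optimality follows from the triangle inequality. The only discrepancy that takes work is the error of the empirical distribution of the residuals, and an elementary count bounds it.

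## APPENDIX

### A.1. Notations and Conditions

As in LLZL, the candidates are differentiable in their parameters, and the mean value theorem gives

$$
\widehat{\mathbf C}(\mathbf w)-\mathbf C^*(\mathbf w)=\mathbf Q(\mathbf w)(\widehat{\boldsymbol\theta}-\boldsymbol\theta^*). \tag{A.1}
$$

Row $t$ of $\mathbf Q(\mathbf w)$ is the gradient of $C(\widetilde U_t;\cdot,\mathbf w)$ at a point between $\widehat{\boldsymbol\theta}$ and $\boldsymbol\theta^*$. The four conditions of LLZL are as follows.

**Condition C.1.** The vector $\boldsymbol\theta^*$ is a fixed point of a compact set of fixed dimension, and $\widehat{\boldsymbol\theta}-\boldsymbol\theta^*=O_p(T^{-1/2})$.

**Condition C.2.** The entries of $\mathbf Q(\mathbf w)$ are bounded by a constant that does not depend on $T$ or $\mathbf w$.

**Condition C.3.** Uniformly over $\mathcal W$:

(a) $\|\widehat{\mathbf C}(\mathbf w)-\overline{\mathbf C}(\mathbf w)\|^2=O_p(T^{1/2})$;

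(b) the inner products of $\widehat{\mathbf C}(\mathbf w)-\overline{\mathbf C}(\mathbf w)$ with $\widehat{\mathbf C}(\mathbf w)-\widetilde{\mathbf C}$ and with $\mathbf C_0-\widetilde{\mathbf C}$ are $O_p(T^{1/2})$.

**Condition C.4.** For some sequence $c_T\to0$, almost surely $T\xi_T^{-2}\le c_T$ for all large $T$.

We use C.4 only through its consequence $T^{1/2}/\xi_T\to0$ in probability.

### A.2. Proof of Theorem 1

We first bound the error of $\widetilde{\mathbf C}$. The residuals may depend on the whole sample in an arbitrary way.

**LEMMA A.1.** *If the innovations are i.i.d. with continuous margins, then*

$$
\|\widetilde{\mathbf C}-\mathbf C_0\|\le(2p+1)D_T^{1/2}+O_p(T^{1/4}).
$$

**Proof.** Regard $C_0$ as the distribution function of $U_t$ on $\mathbb R^p$, and write $\mathbf u+r$ for the vector obtained by adding the scalar $r$ to each coordinate of $\mathbf u$. Since the margins of $U_t$ are uniform, $|C_0(\mathbf u+r)-C_0(\mathbf u)|\le p|r|$.

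Fix a group $B$ of size $m$. Let $G$ be the empirical distribution function of $\{U_s:s\in B\}$, and put $\delta=(m^{-1}\sum_{s\in B}d_s)^{1/2}\le1$. By Markov's inequality, at most $m\delta$ indices $s\in B$ have $d_s>\delta$.

For $t\in B$, let $r_t$ be the smallest multiple of $m^{-1/2}$ that is strictly greater than $\delta+d_t$. If $d_s\le\delta$, each coordinate of $V_s-V_t$ differs from that of $U_s-U_t$ by less than $r_t$. Since the $F_i^0$ are nondecreasing, for such $s$,

$$
U_s\le U_t-r_t\ \Rightarrow\ V_s<V_t\ \Rightarrow\ \widehat\varepsilon_s\le\widehat\varepsilon_t\ \Rightarrow\ V_s\le V_t\ \Rightarrow\ U_s\le U_t+r_t .
$$

Counting over $s\in B$ gives

$$
G(U_t-r_t)-\delta\ \le\ [\widetilde{\mathbf C}]_t\ \le\ G(U_t+r_t)+\delta. \tag{A.2}
$$

Let $\Delta_t$ be the maximum of $|(G-C_0)(U_t+r)|$ over the multiples $r$ of $m^{-1/2}$ in $[-3,3]$. There are at most $7m^{1/2}$ of these, and they include $\pm r_t$ because $r_t\le\delta+d_t+m^{-1/2}\le3$. Thus (A.2) yields

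$$
\big|[\widetilde{\mathbf C}]_t-C_0(U_t)\big|\le\delta+pr_t+\Delta_t\le(p+1)\delta+pd_t+pm^{-1/2}+\Delta_t. \tag{A.3}
$$

For fixed $r$ and given $U_t$, the variable $m(G-C_0)(U_t+r)$ is a centered binomial count with $m-1$ trials plus the term $s=t$, which is a constant in $[-1,1]$. Its second moment is therefore at most $(m-1)/4+1\le m$. Bounding the maximum of the squares by their sum gives $E\Delta_t^2\le7m^{-1/2}$.

Now let $t$ run over all groups, with $\delta$ and $m$ those of the group containing $t$. Then

$$
\sum_t\delta^2=D_T,\qquad\sum_td_t^2\le D_T,\qquad\sum_tm^{-1}=J,\qquad E\sum_t\Delta_t^2\le7JT^{1/2}.
$$

Taking Euclidean norms in (A.3) proves the lemma. ∎

**Proof of the theorem.** Define

$$
\rho_T=\sup_{\mathbf w\in\mathcal W}\|\overline{\mathbf C}(\mathbf w)-\widehat{\mathbf C}(\mathbf w)\|+\sup_{\mathbf w\in\mathcal W}\|\widehat{\mathbf C}(\mathbf w)-\mathbf C^*(\mathbf w)\|+\|\widetilde{\mathbf C}-\mathbf C_0\| .
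$$

The first term is $O_p(T^{1/4})$ by C.3(a). The second is $O_p(1)$ by (A.1), C.1, and C.2. Lemma A.1 bounds the third. Hence C.4 and Condition R give $\rho_T/\xi_T^{1/2}\to0$ in probability.

By the triangle inequality, $CV_J^{1/2}$ and $(L_T^*)^{1/2}$ are both within $\rho_T$ of $L_T^{1/2}$ throughout $\mathcal W$. It follows that $\inf_{\mathcal W}L_T^{1/2}\ge\xi_T^{1/2}-\rho_T$ and that, for every $\mathbf w\in\mathcal W$,

$$
L_T(\widehat{\mathbf w})^{1/2}\le CV_J(\widehat{\mathbf w})^{1/2}+\rho_T\le CV_J(\mathbf w)^{1/2}+\rho_T\le L_T(\mathbf w)^{1/2}+2\rho_T .
$$

On the event $\rho_T<\xi_T^{1/2}$, whose probability tends to one, we obtain

$$
1\le\left\{\frac{L_T(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}L_T(\mathbf w)}\right\}^{1/2}\le1+\frac{2\rho_T}{\xi_T^{1/2}-\rho_T}.
$$

The right-hand side tends to one in probability, which proves (1). ∎

**Remark 1.** The proof in LLZL relies on the bound $\sum_t|[\widetilde{\mathbf C}-\mathbf C_0]_t|=O_p(T^{1/2})$, which is their (A.17) applied within each group. Since the summands are at most one, this bound implies $\|\widetilde{\mathbf C}-\mathbf C_0\|=O_p(T^{1/4})$. Any first-stage assumptions that deliver their bound can therefore replace Condition R in Theorem 1.

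Their derivation of that bound, in their (A.21), treats the coordinatewise order as a total order and moves an absolute value across a sum. Neither operation is valid in general. Lemma A.1 makes that step unnecessary.

### A.3. Proof of Proposition 1

(i) Let $b$ bound the marginal densities. With probability tending to one, $\widehat\beta$ lies in the given neighborhood, and then

$$
D_T\le b\,\|\widehat\beta-\beta_0\|\sum_{t=1}^TA_t=O_p(T^{1/2}).
$$

Condition C.4 now gives Condition R.

(ii) For small $\eta>0$, put $g_t(\eta)=\sup_{\|\beta-\beta_0\|\le\eta}\max_i|F_i^0\{\varepsilon_{it}(\beta)\}-U_{it}|$. By continuity and bounded convergence, $Eg_1(\eta)\to0$ as $\eta\to0$. For every $\epsilon>0$,

$$
\Pr(D_T>\epsilon T)\le\Pr(\|\widehat\beta-\beta_0\|>\eta)+Eg_1(\eta)/\epsilon .
$$

Letting $T\to\infty$ and then $\eta\to0$ shows that $D_T=o_p(T)$, and Condition R follows. ∎

### A.4. Proof of Proposition 2

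Let $p=2$ and $\mathbf Y_t=\beta_1\mathbf Z_t+\beta_2\varepsilon_t$, where all the $\mathbf Z_t$ and $\varepsilon_t$ are independent $N(0,I_2)$ vectors and $\beta_0=(0,1)$. Take $\widehat\beta=(-1,\sqrt2)$. The residuals $\widehat\varepsilon_t=(\varepsilon_t+\mathbf Z_t)/\sqrt2$ are again i.i.d. $N(0,I_2)$. Thus $C_0(\mathbf u)=u_1u_2$, and $\max_t\|\widetilde U_t-V_t\|\to0$ almost surely by the Glivenko–Cantelli theorem.

Put $\phi(x)=x^2(1-x)$. For $0\le a\le1/2$,

$$
C^a(\mathbf u)=u_1u_2-a\phi(u_1)\phi(u_2)
$$

is a copula with density $1-a\phi'(u_1)\phi'(u_2)\ge1/2$. The candidates are $C^\alpha$, $C^{1/2}$, and their mixture, where $\alpha\in(0,1/2)$ is chosen below. The possible averages are exactly the $C^a$ with $\alpha\le a\le1/2$. The only parameters are the mixing weights, so C.2 holds.

The expected log density is strictly concave in $a$ and has derivative zero at $a=0$. Its derivative at $\alpha$ is therefore negative, and the pseudo-true mixture is $C^\alpha$. The sample log likelihoods, with or without a group omitted, are also concave. By the law of large numbers, their derivatives at $\alpha$ are negative with probability tending to one. On that event all the estimates equal $\boldsymbol\theta^*$ and $\overline{\mathbf C}=\widehat{\mathbf C}=\mathbf C^*$. Hence C.1 and C.3 hold.

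Index each average by its value of $a$. Almost surely and uniformly in $a$,

$$
T^{-1}L_T^*\to\ell(a)=E\{C^a(V_t)-U_{1t}U_{2t}\}^2 .
$$

The quadratic $\ell$ is strictly positive because $U_{1t}U_{2t}$ is not a function of $V_t$. Hence C.4 holds with $c_T=T^{-1/2}$.

Next apply Lemma A.1 with $\widehat\varepsilon_t$ serving as both innovation and residual. This gives $T^{-1}\sum_t\{[\widetilde{\mathbf C}]_t-C_0(V_t)\}^2\to0$ in probability. Consequently $T^{-1}CV_J\to a^2E\{\phi(V_{1t})\phi(V_{2t})\}^2$ in probability, uniformly in $a$. The selected value of $a$ therefore tends to $\alpha$, and the ratio in (1) tends to $\ell(\alpha)/\min_{\alpha\le a\le1/2}\ell(a)$.

It remains to choose $\alpha$ with $\ell'(\alpha)<0$. Since the two coordinates are independent and identically distributed,

$$
\ell'(0)=-2\big[\{E\,\phi(V_{1t})V_{1t}\}^2-\{E\,\phi(V_{1t})U_{1t}\}^2\big].
$$

Write $X=\widehat\varepsilon_{1t}$, and let $\Phi$ be the standard normal distribution function. Then $V_{1t}=\Phi(X)$ and $E(U_{1t}\mid X)=\Phi(X/\sqrt3)$. The function $\Phi(x)-\Phi(x/\sqrt3)$ is odd and is positive for $x>0$, while $\phi(v)>\phi(1-v)$ for $1/2<v<1$. Pairing $x$ with $-x$ gives

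$$
E\,\phi(V_{1t})V_{1t}>E\,\phi(V_{1t})U_{1t}>0 .
$$

Thus $\ell'(0)<0$, and every sufficiently small $\alpha>0$ has $\ell'(\alpha)<0$. For such $\alpha$ the limit of the ratio exceeds one. ∎
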